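\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\op}[2]{|#1\rangle\langle #2|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ep}{\varepsilon}
\newcommand{\EXP}{\mathsf{EXP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\Lang}{\mathsf{L}}
\newcommand{\ED}{E_{\operatorname{D}}^{\operatorname{PPT}}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\Enc}{\operatorname{Enc}}

\begin{document}

\title{Genuine multipartite Rains entanglement of circuit-prepared states is EXP-complete to approximate}
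\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that approximating the genuine multipartite Rains entanglement (GMRE) of an $n$-qubit state, specified by a quantum circuit, is complete for exponential time ($\EXP$). For any fixed number $k\geq3$ of parties, and also for $n$ single-qubit parties, it is $\EXP$-complete to decide whether the GMRE is exactly zero or within $2^{-n^{\Omega(1)}}$ of its largest possible value. For fixed $k\geq2$ and $\delta\in(0,1)$, additive error $n^{1-\delta}$ is $\EXP$-hard to achieve for the GMRE, for its regularization, and for the rate of GHZ distillation under channels that completely preserve positivity of the partial transpose (PPT channels). Unless $\PSPACE=\EXP$, no quantum algorithm with polynomial memory estimates these quantities for all such states, however long it runs. We also construct states with regularized GMRE at least $n^{1-\delta}$ and PPT distillation rate at most $2^{-n^{\Omega(1)}}$.
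\end{abstract}

\begin{IEEEkeywords}
Multipartite entanglement measures, distillable entanglement, computational complexity, no-signaling correlations.
\end{IEEEkeywords}

\section{Introduction}

\textbf{Background and motivation}:
Deciding separability is NP-hard as a function of the dimension~\cite{gurvits}, so mixed-state entanglement is usually quantified through the partial transpose. Examples are the Rains bound~\cite{rains} and the genuine multipartite negativity~\cite{jungnitsch,hofmann}, the latter being a standard probe of many-body states~\cite{microscopy}. Murray, Bhattacharya, Cerezo, Lyu, and Wilde combined these two ideas in the genuine multipartite Rains entanglement (GMRE)~\cite{gmre} (see also~\cite{flood}). They showed that it limits GHZ distillation and that it is the value of a convex program. For $n$ qubits that program has size exponential in $n$, and they asked how the GMRE could be approximated on a quantum computer.

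Related quantities give some reason for hope. The negativity admits a variational quantum algorithm~\cite{qslack}. For states prepared by circuits, comparing entropies~\cite{benaroya} and several versions of separability testing~\cite{hmw,ghmw} admit quantum interactive proofs, and so lie in $\PSPACE$~\cite{jjuw}. We know of no earlier hardness result for Rains-type measures beyond what they inherit from the entropy of entanglement.

A second question is how well the GMRE tracks distillation. Lami recently showed that the regularized Rains bound can strictly exceed the PPT-distillable entanglement, for two-qutrit Werner states~\cite{lami}; Barber and Pirandola obtained strict gaps for noisy Bell pairs~\cite{barber}.

\textbf{Summary of contributions}:
We determine the worst-case complexity of the GMRE of circuit-prepared states. With three or more parties, telling the value zero from a nearly maximal value is $\EXP$-complete (Theorem~\ref{thm:exact}). With two or more parties, additive error $n^{1-\delta}$ is $\EXP$-hard to achieve, with or without regularization (Theorem~\ref{thm:approx}). The same holds for the PPT distillation rate itself, and for every upper bound on it that is at least as tight as the max-Rains bound across the best bipartition (Theorem~\ref{thm:distill}). Finally, the regularized GMRE can be as large as $n^{1-\delta}$ on states whose distillation rate is negligible (Theorem~\ref{thm:gap}).

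The proofs encode no-signaling correlations of many provers in a bipartite PPT state. The two-qubit operators used for this come from work on locking and on bound entangled private states~\cite{locking,hphh}. That no-signaling provers can certify exponential-time computations is a theorem of Kalai, Raz, and Rothblum~\cite{krr}, applied to the hardness of linear programming in~\cite{krregev}. Our reductions need further properties: independent uniform questions, transcripts that can be sampled without running the computation, and soundness against strategies with some negative probabilities. We therefore give a self-contained proof system. It borrows low-degree extensions from~\cite{bfl}, instance hiding from~\cite{beaver}, and conditioning on a random set of checks from~\cite{krr}.

\section{Preliminaries}

Logarithms are base two, and $h_2$ is the binary entropy. The index $m$ runs over the bipartitions of $k$ parties, and $T_m$ is the corresponding partial transpose. For two parties we write $X^\Gamma$ instead. The positive and negative parts of a Hermitian operator or real function $X$ are $X_\pm\geq0$. A \emph{PPT mixture} is a convex combination of states, each PPT across some bipartition. Let
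\begin{equation}
\mathcal{T}\coloneqq\Bigl\{\sum_m\tau_m:\tau_m\geq0,\ \sum_m\norm{T_m(\tau_m)}_1\leq1\Bigr\}.
\end{equation}
By~\cite[Theorem~1]{gmre}, the GMRE equals
\begin{equation}
R(\rho)=\min_{\tau\in\mathcal{T}}D(\rho\|\tau),
\end{equation}
where $D$ is the quantum relative entropy. Its regularization is $R^\infty(\rho)\coloneqq\liminf_{j}R(\rho^{\otimes j})/j$. Replacing $D$ with the sandwiched R\'enyi or max-relative entropy gives $\widetilde{R}_\alpha$ or $R_{\max}$. The genuine multipartite log-negativity is $E_N(\rho)\coloneqq\log\min\{v>0:\rho/v\in\mathcal{T}\}$. For $\alpha>1$,
\begin{equation}\label{eq:order}
0\leq R\leq\widetilde{R}_\alpha\leq R_{\max}\leq E_N,
\end{equation}
and all four vanish on PPT mixtures. Dephasing the party of smallest dimension $d_{\min}$ shows that $R\leq\log d_{\min}$.

A channel $\Lambda$ is \emph{PPT} if $T_m\circ\Lambda\circ T_m$ is completely positive for all $m$~\cite{ishizaka}. Let $\Phi^d$ be the GHZ state of local dimension $d$. We write $\ED(\rho)$ for the supremum of the rates $\frac1j\log d$ at which PPT channels convert $\rho^{\otimes j}$ to $\Phi^d$ with fidelity tending to one. Since $\norm{T_m(\Phi^d)}_\infty=1/d$, every PPT channel satisfies
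\begin{equation}\label{eq:pullback}
\norm{T_m(\Lambda^\dagger(\Phi^d))}_\infty\leq1/d\quad\text{for all }m.
\end{equation}

\begin{definition}
An operator $0\leq M\leq I$ is a $\beta$-test if, for every $m$, there is $Y_m\geq M$ with $\norm{T_m(Y_m)}_\infty\leq\beta$.
\end{definition}

\begin{lemma}\label{lem:test}
Let $M$ be a $\beta$-test and $F=\Tr[M\rho]$. Then $\Tr[M\tau]\leq\beta$ for all $\tau\in\mathcal{T}$, and for all $j\geq1$,
\begin{equation}
\tfrac1jR(\rho^{\otimes j})\geq F\log(1/\beta)-h_2(F).
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $\Tr[M\tau_m]\leq\Tr[Y_m\tau_m]\leq\beta\norm{T_m(\tau_m)}_1$. For $f\in(0,1)$, put $Z=fM/\beta+(1-f)I$. Then $Z^{\otimes j}\leq(fY_m/\beta+(1-f)I)^{\otimes j}$, and the partial transpose of the right side has norm at most one. Hence $\Tr[Z^{\otimes j}\tau]\leq1$ for every $\tau$ in the $j$-copy set $\mathcal{T}$. Measuring in an eigenbasis of $Z^{\otimes j}$ and using Gibbs' inequality gives $D(\rho^{\otimes j}\|\tau)\geq j\Tr[\rho\log Z]$. By concavity, $\log Z\geq M\log(f/\beta)+(I-M)\log(1-f)$. Now let $f\to F$.
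\end{proof}

We use two known dualities for two parties. The first (see~\cite{wangduan} and~\cite[Eq.~(38)]{lami}) states that, for $M\geq0$,
\begin{equation}\label{eq:dual1}
\max_{\tau\geq0,\ \norm{\tau^\Gamma}_1\leq1}\Tr[M\tau]=\min_{Y\geq M}\norm{Y^\Gamma}_\infty.
\end{equation}
The second~\cite{rains} states that the best fidelity with $\Phi^d$ obtainable from $\rho$ by a PPT channel is
\begin{equation}\label{eq:dual2}
\min_{\tau=\tau^\dagger}\bigl\{\Tr[(\rho-\tau)_+]+\norm{\tau^\Gamma}_1/d\bigr\}.
\end{equation}

A \emph{circuit for} $\rho$ is a Clifford$+T$ circuit acting on $\ket{0\cdots0}$, together with an assignment of $n$ of its qubits to the parties, at least one to each. The other qubits are discarded. In the promise problems below, $n$ is assumed to exceed a suitable constant. Hardness is under deterministic polynomial-time many-one reductions.

\section{Complexity of GMRE and GHZ distillation}

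\begin{theorem}\label{thm:exact}
Fix $k\geq3$. For some $\gamma>0$, it is $\EXP$-complete to decide, given a circuit for a $k$-partite $n$-qubit state $\rho$, which of the following holds, promised that one does:
\begin{enumerate}
\item $\rho$ is a PPT mixture, so that $R(\rho)=0$;
\item $R(\rho)\geq\log d_{\min}-2^{-n^\gamma}$.
\end{enumerate}
The same is true when there are $n$ parties with one qubit each.
\end{theorem}

For single-qubit parties, answering $1/2$ always estimates the GMRE within $1/2$. Theorem~\ref{thm:exact} says that every smaller constant error is $\EXP$-hard to achieve.

\begin{theorem}\label{thm:approx}
Fix $k\geq2$ and $\delta\in(0,1)$. For some $\gamma>0$, it is $\EXP$-complete to distinguish the following cases, given a circuit for a $k$-partite $n$-qubit state $\rho$:
\begin{enumerate}
\item $\rho\leq(1+2^{-n^\gamma})\sigma$ for a state $\sigma$ that is PPT across every bipartition;
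\item $R(\rho^{\otimes j})\geq jn^{1-\delta}$ for all $j$, and $\frac12\norm{\rho-\sigma}_1\geq1-2^{-n^\gamma}$ for every PPT mixture $\sigma$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:distill}
Fix $k\geq2$ and $\delta\in(0,1)$. For some $\gamma>0$, it is $\EXP$-complete to distinguish the following cases, given a circuit for a $k$-partite $n$-qubit state $\rho$ and an integer $b\geq0$:
\begin{enumerate}
\item $\rho\leq2^b\sigma$ for a state $\sigma$ that is PPT across some bipartition;
\item $\ED(\rho)\geq b+n^{1-\delta}$, and a PPT channel converts one copy of $\rho$ to $\Phi^d$, with $\log d\geq b+n^{1-\delta}$, at fidelity at least $1-2^{-n^\gamma}$.
\end{enumerate}
\end{theorem}

These theorems are proved in Section~\ref{sec:proofs}. Let $R^{\operatorname{cut}}_{\max}$ denote the minimum over bipartitions of the two-party $R_{\max}$.

\begin{corollary}\label{cor:measures}
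Fix $k\geq2$ and $\delta\in(0,1)$. Given a circuit, it is $\EXP$-hard to approximate within $n^{1-\delta}$ any of $R$, $R^\infty$, $\widetilde{R}_\alpha$ for $\alpha>1$, $R_{\max}$, and $\ED$, or any function lying between $\ED$ and $R^{\operatorname{cut}}_{\max}$.
\end{corollary}

\begin{proof}
Use Theorems~\ref{thm:approx} and~\ref{thm:distill} with $\delta/2$ in place of $\delta$. In the first case of Theorem~\ref{thm:distill}, $R^{\operatorname{cut}}_{\max}(\rho)\leq b$. Also, by~\eqref{eq:pullback}, the fidelity obtainable from $j$ copies is at most $2^{jb}/d$, so $\ED(\rho)\leq b$.
\end{proof}

\begin{remark}
By the time hierarchy theorem, none of these problems has a deterministic polynomial-time algorithm. Quantum computation in polynomial space can be simulated in $\PSPACE$~\cite{watrous}, as can quantum interactive proofs~\cite{jjuw}. Hence neither solves these problems unless $\PSPACE=\EXP$. This includes variational algorithms on polynomially many qubits, even when their polynomially many parameters are optimized by exhaustive search.
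\end{remark}

\begin{proposition}\label{prop:upper}
Given a circuit for $\rho$, the GMRE can be approximated within $1/10$ in exponential time, for any number of parties. For two parties, $E_N(\rho)$ can be approximated within $1/10$ in polynomial space.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

By~\eqref{eq:order}, Theorem~\ref{thm:exact} applies to $E_N$ as well. The negativity therefore passes from polynomial space to $\EXP$-hardness when a third party is added. In particular, the condition $k\geq3$ in Theorem~\ref{thm:exact} cannot be dropped unless $\PSPACE=\EXP$.

\section{No-signaling boxes as PPT states}

Consider $N_c\geq2$ provers. Prover $c$ receives a bit $q_c$, called a \emph{coin}, and returns $a_c\in\FF_2^L$. The pair $(q,a)$ is a \emph{transcript}. For real functions on transcripts, put $\ip{f}{\nu}=\sum_{q,a}f(q,a)\nu(q,a)$.

\begin{definition}
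A real function $\nu$ on transcripts is a no-signaling box if, for each $c$, the sum $\sum_{a_c}\nu(q,a)$ does not depend on $q_c$. Negative values are allowed.
\end{definition}

The boxes that are probability distributions describe no-signaling strategies played on uniformly random coins.

\begin{lemma}\label{lem:gadget}
Let $\ep=2^{-\lambda}$ with $\lambda$ a positive integer. There are bipartite states $\sigma_{q,a}$ and mutually orthogonal projectors $M_{q,a}$ with the following properties.
\begin{enumerate}
\item A circuit constructible in time $\operatorname{poly}(N_c,L,\lambda)$ prepares $\sigma_{q,a}$ exactly from $(q,a)$, and $\Tr[M_{q,a}\sigma_{q,a}]\geq1-\ep$.
\item There are states $\omega_{q,a}$ such that every no-signaling box $\nu$ satisfies
\begin{equation}\label{eq:transposebox}
\Bigl(\sum_{q,a}\nu(q,a)\sigma_{q,a}\Bigr)^\Gamma=\sum_{q,a}\nu(q,a)\omega_{q,a}.
\end{equation}
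\item For every Hermitian $\tau$ there is a no-signaling box $\widetilde\nu$ with
\begin{equation}\label{eq:nearbox}
\sum_{q,a}\bigl|\Tr[M_{q,a}\tau]-\widetilde\nu(q,a)\bigr|\leq\frac{\ep}{8}2^{-N_c}\norm{\tau^\Gamma}_1.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We build operators for one prover and then take tensor products. On a pair of qubits, one held by each party, define $\Pi=\op{00}{00}+\op{11}{11}$ and
\begin{equation*}
H=\frac{1}{\sqrt2}\sum_{i,j}(-1)^{ij}\op{ii}{jj},\quad S=\sum_{i,j}(-1)^{ij}\op{ij}{ji}.
\end{equation*}
Both are Hermitian and traceless, with $H^2=\Pi$, $S^2=I$, $H^\Gamma=S/\sqrt2$, and $S^\Gamma=\sqrt2H$. For bit strings $u,v$, let $O(u,v)=\bigotimes_lH^{u_l}\otimes\bigotimes_lS^{v_l}$, where $H^0=\Pi$ and $S^0=I$. These operators multiply by adding their labels, and only $O(0,0)$ has nonzero trace, which we call $\Delta$. If $g=|v|-|u|$ is the difference of the Hamming weights, then
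\begin{equation}\label{eq:excess}
\norm{O(u,v)^\Gamma}_\infty=2^{g/2},\quad|O(u,v)^\Gamma|=2^{-g/2}\Delta\chi,
\end{equation}
where $\chi$ is a tensor product of the diagonal states $\Pi/2$ and $I/4$.

Let $\eta$ be the largest power of two not exceeding $\ep/(8N_c)$. Take the smallest binary field $\mathbb{K}$ with $|\mathbb{K}|\geq16N_cL$ and $n_0\coloneqq|\mathbb{K}|^2\geq8(L+2+\log(1/\eta))$. Following~\cite{aghp}, encode $\theta\in\FF_2^L$ as the $n_0$ bits
\begin{equation*}
\Enc(\theta)_{i,j}=\operatorname{tr}_{\mathbb{K}/\FF_2}\Bigl(j\sum_l\theta_l\,i^{\,l-1}\Bigr),\quad i,j\in\mathbb{K}.
\end{equation*}
For $\theta\neq0$ the inner polynomial has fewer than $L$ roots. Thus the weight $w$ of $\Enc(\theta)$ obeys $0\leq n_0-2w\leq n_0/(16N_c)$.

For $\xi\in\FF_2$, define $O_{\xi,\theta}=O(u,v)$, where $u$ consists of $2N_c$ copies of $\Enc(\theta)+(\xi,\ldots,\xi)$ and $v$ of $2N_c+1$ copies of $\Enc(\theta)$. The map $(\xi,\theta)\mapsto(u,v)$ is linear and injective. For $\theta\neq0$, $g$ equals $w$ or $w-2N_c(n_0-2w)$. Therefore
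\begin{equation}\label{eq:weights}
\begin{aligned}
&n_0/4\leq g\leq n_0/2&&\text{if }\theta\neq0,\\
&g=-2N_cn_0&&\text{if }(\xi,\theta)=(1,0).
\end{aligned}
\end{equation}
For one coin $q$ and one answer $a$, set
\begin{align*}
M'_{q,a}&=2^{-L-1}\sum_{\xi,\theta}(-1)^{\xi q+\theta\cdot a}O_{\xi,\theta},\\
\sigma'_{q,a}&=(1-\eta)2^{L+1}M'_{q,a}/\Delta+\eta\bar\chi,
\end{align*}
where $\bar\chi$ is the average over $(\xi,\theta)$ of the states $\chi$ in~\eqref{eq:excess}. The $M'_{q,a}$ are orthogonal projectors of trace $2^{-L-1}\Delta$, so each $\sigma'_{q,a}$ is a state. For full transcripts, let $M_{q,a}=\bigotimes_cM'_{q_c,a_c}$ and $\sigma_{q,a}=\bigotimes_c\sigma'_{q_c,a_c}$.

For the first property, the overlap is at least $(1-\eta)^{N_c}\geq1-\ep$. The normalized $M'_{q,a}$ is a uniform mixture of tensor products of the four states $(\Pi\pm H)/2$ and $(I\pm S)/4$, with signs ranging over an explicit affine space over $\FF_2$. The first two states are pure, with amplitudes $\cos\frac\pi8$ and $\sin\frac\pi8$ up to order and sign. The other two are equal mixtures of a basis state and a Bell state. All are exactly preparable with Clifford$+T$ gates, as is $\bar\chi$.

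For the second property, put
\begin{equation*}
\omega'_{q,a}=(\sigma'_{q,a})^\Gamma-(1-\eta)(-1)^qO_{1,0}^\Gamma/\Delta.
\end{equation*}
By~\eqref{eq:excess} and~\eqref{eq:weights}, the terms with $\theta\neq0$ sum to at least $-2^{L+1-n_0/8}\bar\chi\geq-\eta\bar\chi$. So $\omega'_{q,a}\geq0$, and it has unit trace. On the left of~\eqref{eq:transposebox}, replace $(\sigma'_{q_c,a_c})^\Gamma$ with $\omega'_{q_c,a_c}$ for one $c$ at a time. No replacement changes the sum, because $\sum_{q_c,a_c}(-1)^{q_c}\nu(q,a)=0$.

For the third property, put $M''_{q,a}=M'_{q,a}-2^{-L-1}(-1)^qO_{1,0}$. Then $\sum_aM''_{q,a}=O_{0,0}/2$ for both $q$, so $\widetilde\nu(q,a)=\Tr[\tau\bigotimes_cM''_{q_c,a_c}]$ is a no-signaling box. The partial transposes of $M'_{q,a}$ and $M''_{q,a}$ have norm at most $2^{n_0/2}$, and that of their difference has norm at most $2^{-N_cn_0}$. Telescoping bounds the left side of~\eqref{eq:nearbox} by $\norm{\tau^\Gamma}_1$ times
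\begin{equation*}
2^{N_c(L+1)}N_c\,2^{-N_cn_0/2}\leq\eta^{N_c}\leq\frac\ep82^{-N_c}.\qedhere
\end{equation*}
\end{proof}

\section{Encoding an exponential-time computation}

Fix an $\EXP$-complete language $\Lang$ and the number $k$. For an input $x$, choose $\lambda=\operatorname{poly}(|x|)$ with $\lambda\geq|x|$, such that the standard Boolean circuit simulating the computation on $x$ has $2^\lambda$ gates. By padding, $\lambda$ may be assumed larger than any constant depending on $k$ and $\delta$. Put $\ep=2^{-\lambda}$.

Our proof system has $2K$ \emph{slots}. Slot $i$ has an \emph{address} $z_i\in\FF_2^s$ and a \emph{value} $y_i\in\FF_2^\ell$. An address consists of an $\ell$-bit question, $p$ flag bits, and one spare bit. It is \emph{active} if all its flag bits are one. We set
\begin{equation}\label{eq:params}
p=\ell+(k+1)\lambda,\quad s=\ell+p+1,\quad r=2Ks.
\end{equation}
The results of the computation are stored only at active addresses. These are so rare that a sampler can almost ignore them, yet the no-signaling conditions still detect what happens there.

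\begin{lemma}\label{lem:game}
From $x$ one can construct in polynomial time integers $\ell,K,L$, and $N_c\geq r$, all polynomial in $\lambda$, a linear map $q\mapsto z(q)$ from coins to address tuples, and a classical randomized circuit. Given $(z,y)$, the circuit exactly samples a distribution $\mu_{z,y}$ on transcripts with $z(q)=z$. Moreover, there is a $[0,1]$-valued function $W$ on transcripts such that the following hold.
\begin{enumerate}
\item If no $z_i$ is active, then $W=1$ on the support of $\mu_{z,0}$.
\item If $x\in\Lang$, there is a map $\pi$, with $\pi(z)_i=0$ whenever $z_i$ is inactive, such that $2^{-r}\sum_z\mu_{z,\pi(z)}$ is a no-signaling box.
\item If $x\notin\Lang$, every no-signaling box $\nu$ satisfies
\begin{equation}\label{eq:sound}
\ip{W}{\nu}=2^r\ip{W_0}{\nu}\leq\frac\ep8\bigl(\norm{\nu}_1+2^r\norm{\nu_-}_1\bigr),
\end{equation}
where $W_0$ equals $W$ if $z(q)=0$ and vanishes otherwise.
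\end{enumerate}
\end{lemma}

\begin{proof}
See Appendices~\ref{app:two} and~\ref{app:game}.
\end{proof}

Combining Lemmas~\ref{lem:gadget} and~\ref{lem:game}, define the bipartite states and effects
\begin{gather*}
\Omega_{z,y}=\sum_{q,a}\mu_{z,y}(q,a)\sigma_{q,a},\\
M=\sum_{q,a}W(q,a)M_{q,a},\quad M_0=\sum_{q,a}W_0(q,a)M_{q,a}.
\end{gather*}
The state $\Omega_{z,y}$ is efficiently preparable from $(z,y)$. If no $z_i$ is active, then
\begin{equation}\label{eq:accept}
\Tr[M\Omega_{z,0}]\geq1-\ep,\quad\Tr[M_0\Omega_{0,0}]\geq1-\ep.
\end{equation}

\begin{proposition}\label{prop:core}
If $x\in\Lang$, the state $\sigma^*=2^{-r}\sum_z\Omega_{z,\pi(z)}$ is PPT. If $x\notin\Lang$, then $M$ is an $\ep$-test, and every Hermitian $\tau$ satisfies
\begin{equation}\label{eq:signed}
\Tr[M_0\tau]\leq\ep\bigl(2^{-r}\norm{\tau^\Gamma}_1+\Tr[\tau_-]\bigr).
\end{equation}
\end{proposition}

\begin{proof}
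The first claim follows from~\eqref{eq:transposebox}. For the second, let $\nu(q,a)=\Tr[M_{q,a}\tau]$ and $A=\norm{\tau^\Gamma}_1+2^r\Tr[\tau_-]$. Then $2^r\norm{\nu_-}_1\leq A$ and $\norm{\nu}_1\leq\Tr[\tau]+2\Tr[\tau_-]\leq A$. By~\eqref{eq:nearbox}, some no-signaling box $\widetilde\nu$ has $\norm{\nu-\widetilde\nu}_1\leq\ep2^{-r}A/8$. For $\widetilde\nu$, the right side of~\eqref{eq:sound} is at most $\ep A/2$. Hence $\Tr[M\tau]$ and $2^r\Tr[M_0\tau]$ are both at most $\ep A$. This gives~\eqref{eq:signed}. Restricting to $\tau\geq0$ and using~\eqref{eq:dual1} shows that $M$ is an $\ep$-test.
\end{proof}

\section{Proofs of the hardness theorems}\label{sec:proofs}

All three problems are in $\EXP$ by Proposition~\ref{prop:upper}, because the value of $R(\rho)$ separates their two cases. For the second case of Theorem~\ref{thm:distill}, this uses~\eqref{eq:pullback} and Lemma~\ref{lem:test}. They give $(1-2^{-n^\gamma})\log d-1\leq R(\rho)\leq n$, and hence $R(\rho)\geq\log d-2$.

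It remains to prove hardness. In each reduction $n=\operatorname{poly}(\lambda)$, so every error of size $\operatorname{poly}(\lambda)\ep$ is below $2^{-n^\gamma}$ for some fixed $\gamma>0$.

\subsection{Exact PPT mixtures}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Draw the slots independently. With probability $\ep^2$, give a slot a uniformly random active address and a uniformly random value. Otherwise, give it a uniformly random address and the value zero. Let $\Pr(z,y)$ be the resulting distribution, and prepare
\begin{equation}
\rho=\sum_{z,y}\Pr(z,y)\,\Omega_{z,y}\otimes\Xi_z.
\end{equation}
Parties $1$ and $2$ share $\Omega_{z,y}$, and parties $2,\ldots,k$ hold $\lambda$ qubits of $\Xi_z$ each. If no slot is active, $\Xi_z$ is their GHZ state $\Phi$ of local dimension $2^\lambda$. Otherwise $\Xi_z=2^{-(k-1)\lambda}I$. Note that $\log d_{\min}=\lambda$.

Suppose that $x\in\Lang$, and put $w=(1-\ep^2)^{2K}$. By~\eqref{eq:params}, $\ep^22^{p-\ell}=2^{(k-1)\lambda}$. So if $z$ has $j$ active slots, then
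\begin{equation}
\Pr(z,\pi(z))\geq w\,2^{-r}\,2^{j(k-1)\lambda},
\end{equation}
with equality for $j=0$. It follows that $\rho-w\,\sigma^*\otimes\Phi$ is a sum of operators $\Omega_{z,y}\otimes(vI-v'\Phi)$ with $v\geq v'\geq0$. Each is positive semi-definite and remains so when party $k$ is transposed. Here we use that party $k\geq3$ holds no part of $\Omega_{z,y}$. Since $\sigma^*\otimes\Phi$ is PPT with respect to party $1$, the state $\rho$ is a PPT mixture.

Suppose that $x\notin\Lang$, and take $Y\geq M$ with $\norm{Y^\Gamma}_\infty\leq\ep$. Then $M\otimes\Phi$ is an $\ep$-test. Indeed, for a bipartition separating parties $1$ and $2$, use $Y\otimes I$. Every other bipartition splits $\{2,\ldots,k\}$, and there we use $I\otimes\Phi$. Some slot is active with probability at most $4K\ep^2\leq\ep$, so $\rho$ passes the test with probability at least $1-2\ep$, by~\eqref{eq:accept}. Lemma~\ref{lem:test} gives $R(\rho)\geq(1-2\ep)\lambda-h_2(2\ep)$.

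For single-qubit parties, see Appendix~\ref{app:qubits}.
\end{proof}

\subsection{Nearly linear additive error}

Given a bipartite state $\omega$ on $n_1\geq8k$ qubits, let $t=n_1^{\lceil3/\delta\rceil}$. Let $\Ch(\omega)$ be the $k$-partite state in which parties $i$ and $i+1$ share $\omega^{\otimes t}$, for each $i<k$. It has $n=(k-1)tn_1$ qubits, and
\begin{equation}\label{eq:size}
n^{1-\delta}\leq kn_1t^{1-\delta}\leq t/(8n_1).
\end{equation}
Every bipartition cuts a link of this chain. Therefore, if $\omega$ passes a $\beta$-test with probability at least $1-2\ep$, the tensor power of that test is a $\beta^t$-test, and $\Ch(\omega)$ passes it with probability at least $1-2kt\ep$.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Draw $z$ uniformly. Prepare $\Omega_{z,0}$ if no slot is active, and the product state $\op{0}{0}$ otherwise. Call the result $\omega$, and let $\rho=\Ch(\omega)$. The second event has probability at most $2K2^{-p}\leq\ep$.

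If $x\in\Lang$, then $\omega\leq\sigma^*+\ep\op00$. So $\rho$ is dominated by an operator of trace at most $(1+\ep)^{kt}$ that is PPT across every bipartition. If $x\notin\Lang$, then $\rho$ passes an $\ep^t$-test with probability at least $1-2kt\ep$. Lemma~\ref{lem:test} gives the claim about trace distance, as well as $R(\rho^{\otimes j})/j\geq t\lambda/2-1$. By~\eqref{eq:size}, this exceeds $n^{1-\delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:distill}]
Let $\rho=\Ch(\Omega_{0,0})$ and $b=tr$. If $x\in\Lang$, then $\Omega_{0,0}\leq2^r\sigma^*$. Applying this on the first link gives $\rho\leq2^b\sigma$, with $\sigma$ PPT with respect to party $1$.

Suppose that $x\notin\Lang$, and let $d_0=2^{r+\lambda}$. For Hermitian $\tau$, put $v=\Tr[(\Omega_{0,0}-\tau)_+]$. Then $v\geq\Tr[\tau_-]$, so~\eqref{eq:accept} and~\eqref{eq:signed} give
\begin{equation*}
v\geq\Tr[M_0(\Omega_{0,0}-\tau)]\geq1-\ep-\norm{\tau^\Gamma}_1/d_0-\ep v.
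\end{equation*}
Thus $v+\norm{\tau^\Gamma}_1/d_0\geq(1-\ep)/(1+\ep)\geq1-2\ep$. By~\eqref{eq:dual2}, a PPT channel converts $\Omega_{0,0}$ to a maximally entangled state of rank $d_0$ with fidelity at least $1-2\ep$.

Apply this channel to every copy on every link, and then teleport a GHZ state along the chain. The combined channel is PPT across all bipartitions. It produces $\Phi^d$ with $\log d=b+t\lambda$ at fidelity at least $1-2kt\ep$. For the asymptotic rate, apply hashing~\cite{devetak} on each link before teleporting. After twirling, each noisy pair has coherent information at least $(1-4\ep)\log d_0-h_2(2\ep)\geq\log d_0-1$. Hence $\ED(\rho)\geq b+t(\lambda-1)$, and~\eqref{eq:size} finishes the proof.
\end{proof}

\section{Gap between regularized GMRE and GHZ-distillable entanglement}

The regularized GMRE bounds the asymptotic GHZ distillation rate from above~\cite[Theorem~11]{gmre}. By Lemma~\ref{lem:gadget}, the GMRE of an encoded distribution is governed by nonnegative no-signaling boxes. The optimization in~\eqref{eq:dual2} also admits slightly negative ones. This difference can be made almost as large as the system itself.

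\begin{theorem}\label{thm:gap}
Fix $k\geq2$ and $\delta\in(0,1)$. For some $\gamma>0$ and infinitely many $n$, there is a $k$-partite $n$-qubit state $\rho$ with
\begin{equation}
R^\infty(\rho)\geq n^{1-\delta}\quad\text{and}\quad\ED(\rho)\leq2^{-n^\gamma}.
\end{equation}
At every rate above $2^{-n^\gamma}$, the fidelity of PPT distillation decays exponentially in the number of copies.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

\section{Conclusion}

For general circuit-prepared states, even a crude estimate of the GMRE is as hard as any exponential-time computation. The difficulty is shared by the PPT distillation rate, so a tighter bound on that rate cannot avoid it. Unless $\PSPACE=\EXP$, a scalable quantum algorithm must rely on further structure, such as symmetry.

Our results concern the worst case, and we do not know whether they extend to constant-depth circuits or to ground states of gapped local Hamiltonians. It is also open whether Theorem~\ref{thm:distill} holds with $b$ bounded by a constant.

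\appendices
\numberwithin{equation}{section}

\section{A two-prover predicate for the computation}\label{app:two}

Ito, Kobayashi, and Watrous gave a two-prover no-signaling proof system for $\EXP$ with a doubly exponentially small gap~\cite{ikw}. We need a singly exponential gap. We obtain it by tracking a polynomial fingerprint of the computation, so that errors add from one gate to the next.

\begin{lemma}\label{lem:two}
From $x$ one can construct in polynomial time a circuit for a predicate $C(u,y,u',y')$ on four $\ell$-bit strings, with $\ell=O(\lambda^2)$, such that the following hold.
\begin{enumerate}
\item If $x\in\Lang$, there are functions $\pi_1,\pi_2$ with $C(u,\pi_1(u),u',\pi_2(u'))=1$ for all $u,u'$.
\item Let $x\notin\Lang$ and $\zeta\geq0$. Let $Q(y,y'|u,u')\geq-\zeta$ be real numbers such that $\sum_{y'}Q$ is independent of $u'$ and $\sum_yQ$ is independent of $u$. Suppose that, for all $u,u'$, the sum of $Q$ over answers with $C=0$ is at most $v$. Then the total weight $Q_{\operatorname{tot}}=\sum_{y,y'}Q$ satisfies
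\begin{equation}
Q_{\operatorname{tot}}\leq2^{\lambda+2}(v+4^\ell\zeta).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Number the gates $0,\ldots,T-1$, where $T=2^\lambda$. Gate $w$ has the value $b_w=g_w(b_{w'},b_{w''})$ with $w',w''<w$, and $x\in\Lang$ exactly when $b_{T-1}=1$. The function $g_0$ is constant, and we put $0'=0''=0$. The data $g_w,w',w''$ are computable from $(x,w)$ in polynomial time~\cite[Ch.~20]{papadimitriou}.

Let $\FF$ be the field with $4^\lambda$ elements, which is constructible in polynomial time~\cite{shoup}. Identify gates with $\{0,1\}^\lambda\subset\FF^\lambda$. Let $e_w$ be the multilinear polynomial equal to one at $w$ and zero at the other gates, and put $F_w=\sum_{i<w}b_ie_i$.

The first question is $(\bar w,\kappa,t)$, with $0\leq\bar w\leq T$, $\kappa\in\FF^\lambda$, and $t\in\FF\setminus\{0,1\}$. Its answer is read as an element $y\in\FF$, and is called correct if $y=F_{\bar w}(\kappa)$. The second question is $(w,\varrho)$, with $w<T$ and $\varrho\in\FF^\lambda$. It defines the curve
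\begin{equation}
\psi(t)=(1+t)w'+tw''+t(1+t)\varrho.
\end{equation}
Its answer is read as a polynomial $f$ of degree at most $2\lambda$, and is called correct if $f=F_w\circ\psi$. When $\kappa=\psi(t)$, the predicate makes the following demands.
\begin{itemize}
\item If $\bar w=w$, then $y=f(t)$. If also $w=0$, then $f=0$.
\item If $\bar w=w+1$, then $f(0)$ and $f(1)$ are bits, and $y=f(t)+b\,e_w(\kappa)$ for $b=g_w(f(0),f(1))$. If also $w=T-1$, then $b=1$.
\end{itemize}
All other question pairs, including malformed ones, are unconstrained. For $x\in\Lang$, correct answers always satisfy $C$.

Let $x\notin\Lang$. Adding $\zeta$ to every entry of $Q$ reduces the claim to the case $\zeta=0$. Let $A_w$ and $B_w$ be the weights of incorrect first and second answers, averaged over uniform questions with index $w$. If $(\varrho,t)$ is uniform, then so is $(\psi(t),t)$. Hence
\begin{gather*}
B_0\leq v,\qquad A_{w+1}\leq B_w+v,\\
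B_w\leq A_w+v+\frac{2\lambda}{|\FF|-2}Q_{\operatorname{tot}}.
\end{gather*}
For the last inequality, note that an incorrect $f$ agrees with $F_w\circ\psi$ at no more than $2\lambda$ points, and that the weight of $f$ does not depend on $t$. Since $b_{T-1}=0$, a correct second answer with $w=T-1$ violates the last demand. So
\begin{equation*}
Q_{\operatorname{tot}}\leq B_{T-1}+v\leq2Tv+\frac{2\lambda T}{4^\lambda-2}Q_{\operatorname{tot}}.
\end{equation*}
The last fraction is at most $1/2$ for $\lambda\geq5$, which proves the claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:game}}\label{app:game}

\subsection{Messages and views}

Each $l\leq L$ will be assigned a nonempty set $V_l$ of coins, its \emph{view}. \emph{Message} $l$ is the bit $\sum_{c\in V_l}a_{c,l}$. A function of the transcript \emph{ignores} coin $c$ if it depends on neither $q_c$ nor $a_c$. We use two observations.

\emph{(O1)} If $\nu$ is a no-signaling box and $f$ ignores $c$, then $\sum_a\nu(q,a)f(q,a)$ does not depend on $q_c$. This follows by summing over $a_c$ first.

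\emph{(O2)} Let $q$ be uniform, let the messages have a possibly signed distribution depending on $q$, and let $a$ be uniform given the messages. Suppose that, for each $c$, the joint distribution of the messages whose views omit $c$ does not depend on $q_c$. Then the result is a no-signaling box. Indeed, if $c\in V_l$, then summing over $a_{c,l}$ leaves the other bits $a_{c',l}$ uniform, whatever message $l$ is.

\subsection{The checks}

Introduce $J=4s+1$ \emph{observers}, and let $P$ range over the $N=\binom J2$ pairs of observers. Put
\begin{equation}
K=512N(2\lambda+\ell+8).
\end{equation}
The coins are the bits of \emph{shares} $z_i^P\in\FF_2^s$, one for each slot $i$ and pair $P$. Thus $N_c=Nr$. The address of slot $i$ is $z_i=\sum_Pz_i^P$.

Give $K$ slots type one and the rest type two. For each pair $e=\{i,i'\}$ of slots, let $C_e(z_i,y_i,z_{i'},y_{i'})$ be false exactly when both addresses are active and one of the following occurs:
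\begin{itemize}
\item the types differ, and the questions and values violate $C$, with the type-one slot playing the first prover;
\item the types and the questions agree, but $y_i\neq y_{i'}$.
\end{itemize}
Write each $C_e$ as a circuit of NAND gates.

Every wire $w$ is represented as a sum of \emph{pieces} $w^{(o)}$, one for each observer $o$. For a bit of $y_i$, the piece $w^{(o)}$ is a message whose view consists of the shares $z_i^P$ with $o\notin P$. These pieces define $y_i$ and are common to all circuits involving slot $i$. For a gate of $C_e$, the piece $w^{(o)}$ is a message whose view consists of the shares $z_i^P,z_{i'}^P$ with $o\notin P$. For a bit of $z_i$, the piece $w^{(o)}$ is the sum of the corresponding bits of those $z_i^P$ for which $o$ is the first observer outside $P$. In every case, $w^{(o)}$ ignores all shares whose index contains $o$.

For each $e$, consider the equations $w+w'w''+1=0$ for the gates and $w+1=0$ for the output. Expand each equation in pieces. Every term involves at most two observers, so we may assign it to a pair $P$ containing them. The equation then reads $\sum_PG_P=0$, where $G_P$ ignores $z_i^P$ and $z_{i'}^P$. For each equation and each $P\neq P'$, add a message $h_{PP'}=h_{P'P}$. Its view consists of the shares of $i$ and $i'$ with index other than $P$ and $P'$. \emph{Check} $(e,P)$ passes if every equation of $e$ satisfies
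\begin{equation}\label{eq:check}
G_P=\sum_{P'\neq P}h_{PP'}.
\end{equation}
This check ignores $z_i^P$, $z_{i'}^P$, and all other slots. Summing~\eqref{eq:check} over $P$ cancels the right side. So if all $N$ checks for $e$ pass, then $C_e$ is true.

A \emph{probe} consists of $K/32$ checks drawn one after another. Each uses a uniformly random pair of slots not used before, and a uniformly random $P$. Let $W(q,a)$ be the probability that all checks of a random probe pass.

To sample $\mu_{z,y}$, first choose the shares uniformly with sums $z_i$. Evaluate all circuits on $(z,y)$, and choose the pieces of each value bit and gate uniformly with the correct sum. For each equation, choose $h$ uniformly among the solutions of~\eqref{eq:check} for all $P$, or put $h=0$ if there is none. Finally, choose $a$ uniformly given the messages. Every step samples an explicit affine space over $\FF_2$, which can be done exactly in polynomial time. Since the complete graph on the pairs $P$ is connected, solutions $h$ exist whenever $\sum_PG_P=0$. If no slot is active, every $C_e$ is true, so all checks pass. This proves the first property.

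\subsection{Completeness}

Let $x\in\Lang$. For an active slot, let $\pi(z)_i$ be the answer of $\pi_1$ or $\pi_2$ to its question, according to its type. For an inactive slot, let $\pi(z)_i=0$. Then every $C_e$ is true on $(z,\pi(z))$. By (O2), it suffices to generate the messages of $\mu_{z,\pi(z)}$ as functions of their views and of randomness independent of the coins.

Each wire is a function of at most two addresses. It is thus a polynomial over $\FF_2$, of degree at most $2s$, in the coins of the relevant slots. A monomial involves at most $2s$ shares, whose indices cover at most $4s<J$ observers. Assign it to the piece of an uncovered observer. Then mask the $J$ pieces of each value bit and gate with an independent, uniformly random vector of even weight.

Fix these masks. For each equation, $G_P$ is now a multilinear polynomial in the coins that involves no share with index $P$, and $\sum_PG_P$ vanishes identically. Every monomial therefore occurs in an even number of the $G_P$. Pair up its occurrences, and let $h_{PP'}$ be the sum of the monomials for which $P$ and $P'$ were paired. This respects the views and solves~\eqref{eq:check}. Finally, add to $h$ an independent, uniformly random solution of the homogeneous system.

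For each fixed $q$, the pieces are uniform with the correct sums, and $h$ is then a uniform solution of~\eqref{eq:check}. This is the required distribution, proving the second property.

\subsection{Soundness}

Let $x\notin\Lang$, and let $\nu$ be a no-signaling box. Write $\ip{f}{\nu}_z$ for the sum restricted to $z(q)=z$. If $f$ ignores a whole share of slot $i$, then $\ip{f}{\nu}_z$ does not depend on $z_i$, as follows from (O1) by shifting that share. The checks of a probe use disjoint slots, so the event that they pass ignores a share of every slot. Therefore, for all $z$,
\begin{equation}\label{eq:flat}
\ip{W}{\nu}_z=2^{-r}\ip{W}{\nu},\quad\ip{1}{\nu}_z=2^{-r}\ip{1}{\nu}.
\end{equation}
This gives the equality in~\eqref{eq:sound}.

Let $Y$ and $Y'$ be the most frequent values among the slots of type one and type two, with ties broken lexicographically. Let $Z(u,u')$ be the set of address tuples in which all slots are active, with question $u$ for type one and $u'$ for type two. The spare bits are free, so $|Z(u,u')|=4^K$. Define
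\begin{equation*}
Q(y,y'|u,u')=2^r4^{-K}\!\!\sum_{z\in Z(u,u')}\!\!\ip{W\mathbf{1}_{Y=y}\mathbf{1}_{Y'=y'}}{\nu}_z.
\end{equation*}
By~\eqref{eq:flat}, $Q_{\operatorname{tot}}=\ip{W}{\nu}$. For a fixed probe, the event that it passes and that $Y=y$ ignores a share of every type-two slot. Hence $\sum_{y'}Q$ does not depend on $u'$, and likewise $\sum_yQ$ does not depend on $u$. Also $Q\geq-\zeta$, where $\zeta=2^r4^{-K}\norm{\nu_-}_1$.

Consider a transcript with $z(q)\in Z(u,u')$ and $C(u,Y,u',Y')=0$. We claim that at least $K^2/4$ of the predicates $C_e$ are false. If $Y$ or $Y'$ occurs at most $K/2$ times, then every slot of that type disagrees with at least $K/2$ others. Otherwise, more than $K^2/4$ pairs of slots carry the values $(Y,Y')$. This proves the claim.

A probe uses $K/16$ slots, which meet at most $K^2/8$ pairs. So at each step at least $K^2/8$ false pairs remain available, out of fewer than $2K^2$ pairs. Each false pair has a failing check. Consequently, on this transcript,
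\begin{equation*}
W\leq\Bigl(1-\frac1{16N}\Bigr)^{K/32}\leq e^{-K/(512N)}\leq2^{-2\lambda-8}.
\end{equation*}
By~\eqref{eq:flat}, $2^r4^{-K}\sum_{z\in Z(u,u')}\ip{1}{\nu_+}_z\leq\norm{\nu}_1+\zeta$. Thus Lemma~\ref{lem:two} applies with $v=2^{-2\lambda-8}\norm{\nu}_1+\zeta$, and
\begin{equation*}
\ip{W}{\nu}\leq2^{-\lambda-6}\norm{\nu}_1+2^{\lambda+2}(4^\ell+1)4^{-K}2^r\norm{\nu_-}_1.
\end{equation*}
Since $K\geq2\lambda+\ell+8$, this implies~\eqref{eq:sound}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:exact} for single-qubit parties}\label{app:qubits}

Start from the tripartite state $\rho$ constructed in Section~\ref{sec:proofs}. We encode each party in a stabilizer code that is entangled across every bipartition of its qubits; see~\cite{makuta} for the anticommutation criterion behind such codes.

For a party with $v\geq2$ qubits, let $\ket{G}$ be the cluster state on a path of $4v$ qubits. Its stabilizer generators are $g_i=Z_{i-1}X_iZ_{i+1}$, with factors outside the path omitted. Encode by the Clifford isometry
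\begin{equation}
\ket{b_1\cdots b_v}\mapsto\prod_{i=1}^v(Z_{2i-1}Z_{2i-1+2v})^{b_i}\ket{G}.
\end{equation}
The image is stabilized by $g_i$ for even $i$, and by $g_jg_{j'}$ for odd $j,j'$ with $|j-j'|=2v$. Let $V$ be the tensor product of the three encodings. Regard every qubit of $V\rho V^\dagger$ as a party.

If $x\in\Lang$, this state is still a PPT mixture. If $x\notin\Lang$, it passes $\widehat M=V(M\otimes\Phi)V^\dagger$ with probability at least $1-2\ep$. We claim that $\widehat M$ is a $\frac12$-test. For a bipartition that splits no block, conjugate the corresponding operator $Y_m$ by $V$. This preserves the norm of its partial transpose.

A bipartition that splits a block separates two adjacent qubits, say $i$ even and $j$ odd. The stabilizers $g=g_i$ and $g'=g_jg_{j'}$ anticommute on exactly these two qubits. Hence $T_m$ fixes $g$ and $g'$ and sends $gg'$ to $-gg'$. The projector $Y_m=(I+g)(I+g')/4$ dominates $\widehat M$, and $T_m(Y_m)=(I+g+g'-gg')/4$ has eigenvalues $\pm1/2$. This proves the claim. Lemma~\ref{lem:test} now gives $R(V\rho V^\dagger)\geq1-2\ep-h_2(2\ep)$.\hfill$\square$

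\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

We use the messages and views of Appendix~\ref{app:game} in a smaller system. Let $\lambda$ be large and even, $\ep=2^{-\lambda}$, and $J=\lambda+1$. The coins are the bits of shares $z^1,\ldots,z^J\in\FF_2^\lambda$. Let $A(q)$ be the product of the $\lambda$ bits of $\sum_oz^o$, so that $A=1$ with probability $\ep$. Since $A$ has degree $\lambda<J$, we can write $A=\sum_oA_o$ over $\FF_2$, with $A_o$ independent of $z^o$.

For $o\neq o'$, let $h_{oo'}=h_{o'o}$ be a message viewing all shares except $z^o$ and $z^{o'}$. Put $f_o=A_o+\sum_{o'\neq o}h_{oo'}$. Then $f_o$ ignores $z^o$, and the vector $f$ has parity $A$. For each $q$, every vector of that parity occurs.

Define a distribution $\mu$ as follows. Choose $q$ uniformly. Let $f=0$ if $A=0$, and let $f$ be a uniformly random unit vector if $A=1$. Choose $a$ uniformly given $q$ and $f$. Define $\widetilde\mu$ in the same way, except that, when $A=1$, each unit vector has weight $1/(J-1)$ and the all-ones vector has weight $-1/(J-1)$. Then $\norm{\mu-\widetilde\mu}_1=2\ep/(J-1)\leq\ep$.

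The messages that do not view $z^o$ are the $h_{oo'}$ with $o'\neq o$. Given $q$ and $f$, they are uniform with sum $A_o+f_o$, because flipping the three messages of a triangle preserves $f$. Under $\widetilde\mu$, the event $f_o=1$ has weight zero for every $q$. By (O2), $\widetilde\mu$ is therefore a no-signaling box. Apply Lemma~\ref{lem:gadget}, and put $\omega=\sum\mu(q,a)\sigma_{q,a}$ and $\widetilde\omega=\sum\widetilde\mu(q,a)\sigma_{q,a}$. These operators act on $n_1=\operatorname{poly}(\lambda)$ qubits, with $n_1\geq J$. By~\eqref{eq:transposebox},
\begin{equation}\label{eq:close}
\norm{\omega-\widetilde\omega}_1\leq\ep,\quad\norm{\widetilde\omega^\Gamma}_1\leq1+\ep.
\end{equation}
We take $\rho=\Ch(\omega)$.

For the lower bound, let $W=1-|f|/J$ and $M=\sum W(q,a)M_{q,a}$. Then $\Tr[M\omega]\geq1-2\ep$. Regard $f_o$ and $A$ as real-valued. For a no-signaling box $\nu$, (O1) gives $\ip{f_o}{\nu}=2^\lambda\ip{f_oA}{\nu}$ and $\ip{1}{\nu}=2^\lambda\ip{A}{\nu}$. Since $A\leq|f|A\leq J$,
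\begin{equation}
\ip{W}{\nu}\leq(1-1/J)\ip{1}{\nu}+2^\lambda\norm{\nu_-}_1.
\end{equation}
By~\eqref{eq:nearbox} and $N_c\geq\lambda$, every $\tau\geq0$ with $\norm{\tau^\Gamma}_1\leq1$ satisfies $\Tr[M\tau]\leq1-1/J+\ep\leq1-1/(2J)$. So $M$ is a $(1-1/(2J))$-test, by~\eqref{eq:dual1}. Lemma~\ref{lem:test} and~\eqref{eq:size} yield $R^\infty(\rho)\geq t/(4J)-1\geq n^{1-\delta}$.

For the upper bound we use analytic interpolation, in the spirit of~\cite{lami}. Suppose that a PPT channel converts $\rho^{\otimes j}$ to $\Phi^d$ with fidelity $F$. Use~\eqref{eq:pullback} for the bipartition that isolates party $1$, and take the expectation over all links but the first. This gives an operator $0\leq X\leq I$ with $\norm{X^\Gamma}_\infty\leq1/d$ and $F=\Tr[X\omega^{\otimes tj}]$. Consider the polynomial
\begin{equation}
\varphi(\zeta)=\Tr\bigl[X\bigl(\widetilde\omega+\zeta(\omega-\widetilde\omega)\bigr)^{\otimes tj}\bigr].
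\end{equation}
By~\eqref{eq:close}, $|\varphi|\leq(1+3\ep)^{tj}$ on the circle $|\zeta|=2$. Partial transposition on $n_1$ qubits increases the trace norm by a factor of at most $2^{n_1}$. Hence $|\varphi|\leq(1+3\ep)^{tj}/d$ on the circle $|\zeta|=2^{-n_1}$. Hadamard's three-circle theorem gives
\begin{equation}
F=\varphi(1)\leq(1+3\ep)^{tj}\,d^{-1/(n_1+1)}.
\end{equation}
Thus $F$ decays exponentially in $j$ at every rate above $t(n_1+1)\log(1+3\ep)$. This threshold is $\operatorname{poly}(\lambda)\ep\leq2^{-n^\gamma}$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

The matrix of $\rho$ can be computed from the circuit in exponential time. The tuples $(\tau_m)_m$ that define $\mathcal{T}$ form a convex body of dimension $2^{O(n)}$. It lies in the unit ball, contains an explicit ball of radius $2^{-O(n)}$, and has a weak membership test running in time polynomial in its dimension. On this body, the function
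\begin{equation*}
D\Bigl(\rho\,\Big\|\,0.99\sum_m\tau_m+0.01\cdot2^{-n}I\Bigr)
\end{equation*}
is convex and $2^{O(n)}$-Lipschitz. Its second argument belongs to $\mathcal{T}$ and dominates $0.99\sum_m\tau_m$, so its minimum lies between $R(\rho)$ and $R(\rho)+0.02$. The ellipsoid method~\cite{gls} approximates this minimum in exponential time.

For two parties, $E_N(\rho)=\log\norm{\rho^\Gamma}_1$, with $\norm{\rho^\Gamma}_1\geq1$ and $\norm{\rho^\Gamma}_\infty\leq1$. The first $j$ terms of the binomial series approximate $\sqrt{1-v}$ on $[0,1]$ with error $O(j^{-1/2})$. Substituting $I-(\rho^\Gamma)^2$ for $v$, taking $j=2^{2n+O(1)}$, and taking the trace approximates $\norm{\rho^\Gamma}_1$ to any fixed accuracy. The entries of $\rho$ are computable in polynomial space, as are exponentially long sums and products of such matrices (see~\cite{jjuw}). This proves the second claim.\hfill$\square$

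\end{document}
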